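# Limits of the modified kernel estimator of quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile algorithm of Kulczycki and Dawidowicz combines the logistic kernel, the normal reference smoothing parameter and its square root modification. Its limits are determined here for simple random samples of size $m$. For a unique quantile of order $r\ne1/2$, the algorithm is strongly consistent if and only if $E|X|^{10/7}<\infty$. For the unique median of a symmetric distribution, the critical moment has order $(17-\sqrt{149})/7$. If one tail is $o(x^{-5})$ and a logarithmic moment is finite, then no polynomially bounded modifying parameters with geometric mean 1 make the underlying estimator of the distribution function $\sqrt m$-consistent in the supremum norm. For smooth densities whose two tails are of power type with a common index $\alpha>10/7$, the algorithm has this last property exactly when $40/23\le\alpha\le5$.

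## 1. Introduction

Quantiles, unlike moments, exist for every distribution and can be estimated without assumptions on the tails. Kulczycki and Dawidowicz [10] showed that kernel smoothing preserves this advantage. If the smoothing parameter $h$ tends to zero, their estimator of a unique quantile is strongly consistent for every empirically ergodic sequence, that is, whenever the empirical distributions converge weakly with probability 1. The algorithm they recommend for practice differs from that estimator in two respects. The value of $h$ is proportional to $\hat\sigma m^{-1/5}$, where $\hat\sigma$ is the sample standard deviation, and at each observation it is multiplied by a modifying parameter. Their theorem does not cover this algorithm and gives no rate.

This paper determines how far the theorem extends to the algorithm, and how much a modification can achieve. An inequality valid for every sample shows that one light tail rules out uniform $\sqrt m$-consistency. It applies to all polynomially bounded modifying parameters with geometric mean 1, however they depend on the data. Sharp moment conditions for consistency are found next. Finally, for smooth densities with power tails, the error is expanded and the lower bound is shown to be attained. For example, although the algorithm is calibrated on the normal distribution, at orders $r\neq1/2$ it is as efficient as the sample quantile for Student's distribution with 2 to 8 degrees of freedom, and is not $\sqrt m$-consistent with 10 or more.

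The square root rule is due to Abramson [1]; for its normalization by the geometric mean see [12]. Hjort and Walker [8] proved that a common smoothing parameter of order $m^{-1/5}$ takes the estimator outside the Kolmogorov band. Theorem 1 below extends this to individual, data-dependent parameters, and Theorem 4 shows that a tail condition then becomes necessary. The effect of the tails on the square root rule for densities was studied by Terrell and Scott [13], Hall [6], McKay [11], and Hall, Hu and Marron [7]. Uniform results for two-stage density estimators, with truncation or clipping, are given in [3, 4]. For the distribution function, Janssen, Swanepoel and Veraverbeke [9] obtain a bias $O(h^4)$ using an undersmoothed pilot estimator. The algorithm studied here has no truncation, clipping or undersmoothing, and its $h$ need not be asymptotically deterministic.

## 2. Modified kernel estimators

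### 2.1. Definition of the estimators

Let $X$ have a nondegenerate distribution $\mu$ with distribution function $F$. Let $q$ be its quantile of order $r\in(0,1)$. It is called unique if $F(q-\varepsilon)<r<F(q+\varepsilon)$ for all $\varepsilon>0$. A sample $x_1,\dots,x_m$ has empirical distribution $\mu_m$ and empirical distribution function $F_m$. It is called simple if it consists of the first $m$ terms of a sequence of independent copies of $X$.

Let $K$ be a symmetric probability density with distribution function $I$. For $h>0$ and modifying parameters $s_i>0$, put
$$
\hat F(x)=\frac1m\sum_{i=1}^m I\Big(\frac{x-x_i}{hs_i}\Big).\tag{1}
$$
If $K>0$, the estimator $\hat q=\hat q_r$ is the root of $\hat F(\hat q)=r$. Writing $\|\cdot\|$ for the supremum norm, one then has
$$
\|\hat F-F\|=\sup_{0<r<1}|F(\hat q_r)-r|.
$$

*The algorithm* will mean this estimator with the choices of [10, Section 3]:
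$$
I(x)=\frac1{1+e^{-x}},\qquad K(x)=\frac1{4\cosh^2(x/2)},\tag{2}
$$
$$
s_i=\Big(\frac{\hat f(x_i)}b\Big)^{-1/2},\qquad 
\hat f(x)=\frac1{mh}\sum_{j=1}^mK\Big(\frac{x-x_j}h\Big),\qquad 
b=\prod_{j=1}^m\hat f(x_j)^{1/m},\tag{3}
$$
$$
h=\kappa\hat\sigma m^{-1/5},\qquad \hat\sigma^2=\frac1m\sum_{i=1}^m(x_i-\bar x)^2.\tag{4}
$$
Neither the value of the constant $\kappa>0$ nor the use of the divisor $m-1$ in $\hat\sigma^2$ affects the arguments. Since $\hat f(x_i)$ and $b$ lie between $K(0)/(mh)$ and $K(0)/h$, rule (3) gives
$$
\prod_{i=1}^m s_i=1,\qquad m^{-1/2}\le s_i\le m^{1/2}.\tag{5}
$$

Throughout, $\langle x\rangle=1+|x|$, and $c,C$ denote positive constants which may change from line to line. A sequence is bounded away from zero in probability if its reciprocal is $O_P(1)$.

The following representation will be useful. For a fixed sample, choose the index $i$ uniformly, choose $Z$ independently with density $K$, and put
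$$
Y=x_i,\qquad W=hs_iZ.\tag{6}
$$
Then $Y$ has distribution function $F_m$, while both $Y+W$ and $Y-W$ have distribution function $\hat F$.

### 2.2. Lower bound for the estimator of distribution function

Formulas (2)–(4) are not assumed in this subsection, and $K$ is any symmetric density.

**Lemma 1.** *Let $A>0$ and $0<\tau<1$. Suppose that $h\ge\tau$, $\prod s_i=1$ and $\max s_i\le\tau^{-A}$. Put $G=\prod\langle x_i\rangle^{1/m}$. Then, for every sample and every $L\ge1$,*
$$
\|\hat F-F_m\|+\min\{\mu_m((-\infty,-L]),\ \mu_m([L,\infty))\}\ \ge\ \frac{c\,\tau^2}{L\,G^{3(A+1)}},\tag{7}
$$
*where $c>0$ depends only on $K$ and $A$.*

*Proof.* By reflection it suffices to treat the left tail. Put $\varepsilon=\|\hat F-F_m\|$ and $d=F_m(-L)$. The function $\varphi(x)=\sqrt{1+x^2}-x$ is positive and decreasing, and $\varphi''(x)\ge\langle x\rangle^{-3}$. Its truncation $\varphi_L(x)=\varphi(\max(x,-L))$ is monotone with values in $[0,3L]$. With the notation (6), let
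$$
\Delta=\tfrac12\varphi_L(Y+W)+\tfrac12\varphi_L(Y-W)-\varphi_L(Y).
$$
Integration by parts gives $E\Delta=\int\varphi_L\,d(\hat F-F_m)\le3L\varepsilon$.

On the event $Y-|W|>-L$,
$$
\Delta=\frac12\int_{-|W|}^{|W|}(|W|-|u|)\,\varphi''(Y+u)\,du\ge\frac{\min(W^2,1)}{16\langle Y\rangle^3}.
$$
The complementary event has probability at most $2\hat F(-L)\le2(\varepsilon+d)$, and on it $\Delta\ge-3L$. Therefore
$$
E\frac{\min(W^2,1)}{\langle Y\rangle^3}\le160L(\varepsilon+d).\tag{8}
$$

Put $z_i=\log\min(s_i^2,\tau^{-2})$ and $y_i=e^{z_i}\langle x_i\rangle^{-3}$, and let $\bar y$ be the mean of the $y_i$. The left side of (8) is at least $\tau^2\bar y\,E\min(Z^2,1)$, so it remains to bound $\bar y$ from below.

The assumption on $\max s_i$ implies $\log s_i^2\le z_i+Az_i^+$. Moreover,
$$
z_i=\log y_i+3\log\langle x_i\rangle,\qquad z_i^+\le y_i+3\log\langle x_i\rangle.
$$
Averaging over $i$, with $\prod s_i=1$ and Jensen's inequality, gives
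$$
0\le\log\bar y+A\bar y+3(A+1)\log G.
$$
If $\bar y\le1$, this yields $\bar y\ge e^{-A}G^{-3(A+1)}$. If $\bar y>1$, the same bound holds because $G\ge1$. ∎

**Theorem 1.** *Let the sample be simple, with $E\log\langle X\rangle<\infty$. Let $h$ and $s_i$ depend on the data in any way such that, for some constants $c_0,A_0>0$ and with probability tending to 1,*
$$
h\ge c_0m^{-1/5},\qquad\prod s_i=1,\qquad\max s_i\le m^{A_0}.\tag{9}
$$

(a) *If one of the tails $P(X\le-x)$, $P(X\ge x)$ is $o(x^{-5})$, then $\sqrt m\,\|\hat F-F\|\to\infty$ in probability.*

(b) *If one of them is $O(x^{-\omega})$ with $\omega>5$, and $\theta=2\omega/(\omega-1)$, then $m^{\theta/5}\|\hat F-F\|$ is bounded away from zero in probability.*

*Proof.* For large $m$, apply Lemma 1 with $\tau=c_0m^{-1/5}$ and $A=6A_0$. The quantity $G$ converges almost surely to a finite constant, and $\|F_m-F\|=O_P(m^{-1/2})$.

For (a), take $L=\eta m^{1/10}$ with fixed $\eta>0$. By Markov's inequality, the minimum in (7) is $o_P(m^{-1/2})$. The right side is eventually at least $c\eta^{-1}m^{-1/2}$, and $\eta$ is arbitrary.

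For (b), take $L=M\tau^{-2/(\omega-1)}$. The right side of (7) is eventually at least $c\tau^\theta/M$. The minimum has expectation at most $CM^{-\omega}\tau^\theta$, so it exceeds $c\tau^\theta/(2M)$ with probability at most $CM^{1-\omega}$. Since $M$ is arbitrary and $\theta/5<1/2$, the claim follows. ∎

The algorithm satisfies (9), by (5) and because $\liminf\hat\sigma>0$ almost surely. So does its variant with any other fixed exponent in (3). Part (a) covers the normal distribution and every nonnegative variable with a logarithmic moment. Some upper bound on the $s_i$ is necessary, since one enormous parameter would allow all the others to be arbitrarily small.

### 2.3. Consistency of the estimator of quantile

From now on (2) and (3) are assumed. The next two lemmas are deterministic and hold for any choice of $h$.

**Lemma 2.** *For every sample and every $u\ge h$,*
$$
\frac1m\sum_{i=1}^m\frac{\langle x_i/u\rangle^{-2}}{\hat f(x_i)}\le Cu.\tag{10}
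$$
*If, along a sequence of samples, $\mu_m\to\mu$ weakly and $h\to0$, then $\hat q\to q$ for every unique quantile $q$.*

*Proof.* Divide the line into cells of length $h$. On a cell containing $n$ observations, $\hat f\ge K(1)n/(mh)$. Hence the cell contributes to (10) at most $4/K(1)$ times the integral of $\langle x/u\rangle^{-2}$ over it. Summation proves (10).

Next, $(hs_i)^2\le K(0)h/\hat f(x_i)$. Thus (10) with $u=1$ gives
$$
\frac1m\sum(hs_i)^2\langle x_i\rangle^{-2}\le Ch\to0.
$$
The variables $Y$ in (6) are tight, so $W\to0$ in probability. Hence $\hat F\to F$ weakly, which implies $\hat q\to q$. ∎

The theorem of [10] therefore survives the modification (3). The obstruction comes from rule (4), under which $h$ may become large.

**Lemma 3.** *Let $0<p\le1$, $t_i=x_i/h$ and $\delta=m^{-1}\sum|t_i|^p$. There are $\delta_0,C>0$, depending only on $p$, such that $\delta\le\delta_0$ implies*
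$$
\Big|\frac1{s_i}-\frac1{\cosh(t_i/2)}\Big|\le C\delta^{1/2}\langle t_i\rangle^{-p/2}\qquad\text{for all }i.\tag{11}
$$

*Proof.* For all $t,u$,
$$
|K(t-u)-K(t)|\le C|u|^p\langle t\rangle^{-p}.
$$
For $|u|\ge\langle t\rangle/2$ this follows from the boundedness of $K$. Otherwise it follows from the mean value theorem and $|K'(v)|\le e^{-|v|}$. Consequently, $v_i=h\hat f(x_i)$ satisfies
$$
|v_i-K(t_i)|\le C\delta\langle t_i\rangle^{-p},\qquad 
|v_i^{1/2}-K(t_i)^{1/2}|\le C\delta^{1/2}\langle t_i\rangle^{-p/2}.\tag{12}
$$

Now consider
$$
0\le\log\frac{K(0)}{hb}=\frac1m\sum\log\frac{K(0)}{v_i}.
$$
For small $\delta$, a term with $|t_i|\le1$ is at most $C(\delta+|t_i|^p)$, by (12). There are at most $\delta m$ other terms, and each of them is at most
$$
2\big(\langle t_i\rangle^{-2}/v_i\big)^{1/2}+C|t_i|^p.
$$
The Cauchy–Schwarz inequality and (10) with $u=h$ bound their contribution by $C\delta^{1/2}$. Thus $hb=K(0)(1+O(\delta^{1/2}))$. Since $1/s_i=(v_i/(hb))^{1/2}$, formula (12) gives (11). ∎

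The Marcinkiewicz–Zygmund law of large numbers, applied to $X^2$, states that $m^{-2/p}\sum x_i^2\to0$ almost surely if $E|X|^p<\infty$ and $0<p<2$. In that case rule (4) gives
$$
h\le h_0:=\kappa m^{-7/10}\Big(\sum x_i^2\Big)^{1/2}=o(m^{1/p-7/10})\quad\text{almost surely}.\tag{13}
$$

**Theorem 2.** *Let the algorithm be applied to a simple sample. If $E|X|^{10/7}<\infty$ and $q$ is unique, then $\hat q\to q$ almost surely. If $E|X|^{10/7}=\infty$ and $r\ne1/2$, then $\limsup|\hat q|=\infty$ almost surely.*

*Proof.* The first claim follows from (13) and Lemma 2.

For the second, note that $h\ge cm^{-7/10}\max_i|x_i-x_1|$. By the Borel–Cantelli lemma, $E|X|^p=\infty$ therefore implies $\limsup h/m^{1/p-7/10}=\infty$ almost surely. There are two cases.

- If $E|X|^{1/2}<\infty$, take a subsequence on which $h\to\infty$. Lemma 3 applies with $p=1/2$ and $\delta\to0$. Hence $s_i\to1$ uniformly over the observations in any bounded set.
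- If $E|X|^{1/2}=\infty$, take a subsequence on which $h/\sqrt m\to\infty$. Then $\min_i hs_i\to\infty$ by (5).

In both cases $hs_i\to\infty$ uniformly over the observations in any bounded set. Since the $\mu_m$ are tight, $\hat F(x)\to1/2$ along the subsequence for every fixed $x$. As $r\ne1/2$, this forces $|\hat q|\to\infty$. ∎

The median of a symmetric distribution can be estimated consistently even when $h\to\infty$, but only up to a second threshold. Let
$$
p_*=\frac{17-\sqrt{149}}7=0.6847\ldots
$$
This is the root in $(0,1)$ of the equation $(2-p)(1/p-7/10)=1$, whose left side decreases on $(0,1]$. Note that $p_*>2/3$.

**Theorem 3.** *Let the algorithm, with $r=1/2$, be applied to a simple sample from a distribution symmetric about its unique median $q$.*

(a) *If $E|X|^{p_*}<\infty$, then $\hat q\to q$ in probability. If $E|X|^p<\infty$ for some $p>p_*$, the convergence is almost sure.*

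(b) *For Student's distribution with $p_*$ degrees of freedom, which has all absolute moments of positive order below $p_*$, the estimator does not converge to $q$ in probability.*

*Proof.* By translation equivariance, assume $q=0$. Fix $p\in(2/3,1]$ with $E|X|^p<\infty$. In the notation of Lemma 3, $\delta=O(h^{-p})$ almost surely. Put
$$
\psi(t)=\tanh\frac{t}{2\cosh(t/2)},\qquad S=\frac1m\sum\psi(x_i/h_0).
$$
The function $\psi$ is odd, and $\psi(t)^2+|\psi(t)|+|t\psi'(t)|\le C|t|^p$.

Given $|x_1|,\dots,|x_m|$, the number $h_0$ is fixed and the signs are independent and symmetric. Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely for large $m$,
$$
\Big(\sum x_i\Big)^2\le4\log m\sum x_i^2,\qquad (h_0S)^2\le4V\log m.\tag{14}
$$
Here
$$
V=\frac{h_0^2}{m^2}\sum\psi(x_i/h_0)^2=O\Big(\frac{h_0^{2-p}}m\Big)\tag{15}
$$
is the conditional variance of $h_0S$. The first inequality in (14) gives $h/h_0=1+O(m^{-1}\log m)$.

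*Subsequences with $h\to\infty$.* Let
$$
\Psi(t)=2\hat F(ht)-1=\frac1m\sum\tanh\frac{t-t_i}{2s_i}.
$$
By (11), eventually $c\le\Psi'\le C$ on $[-1,1]$. Since $p\ge2/3$, one has $|t|\langle t\rangle^{-p/2}\le|t|^p$, so (11) also gives
$$
\Psi(0)=-\frac1m\sum\psi(t_i)+O(\delta^{3/2})=-S+O\Big(\delta^{3/2}+\frac{\delta\log m}m\Big).
$$
In particular $\Psi(0)=O(\delta)\to0$, so the root $\hat q/h$ of $\Psi$ is comparable in absolute value to $\Psi(0)$. Moreover, $h\delta^{3/2}=O(h^{1-3p/2})\to0$, and $h\delta m^{-1}\log m\to0$ by (13). Therefore
$$
c\,h_0|S|-o(1)\le|\hat q|\le C\,h_0|S|+o(1).\tag{16}
$$

*Subsequences with $h\to h_*<\infty$.* If $h_*=0$, then $\hat q\to0$ by Lemma 2. If $h_*>0$, then $\hat f$ converges locally uniformly to a positive even function $f_*$. Further, $b\le K(0)/h$, while (10) with $u=h$ and the inequality of arithmetic and geometric means bound $b$ away from zero. Along a further subsequence, $b\to b_*\in(0,\infty)$ and
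$$
\hat F(x)\to\int I\Big(\frac{(x-y)f_*(y)^{1/2}}{h_*b_*^{1/2}}\Big)\,d\mu(y).
$$
The limit is strictly increasing and equals $1/2$ at zero. So again $\hat q\to0$.

It follows that the upper bound in (16) holds almost surely along the whole sequence. If $p=p_*$, then $V\to0$ by (13) and (15), so $h_0S\to0$ in probability. If $p>p_*$, then $V\log m\to0$, and (14) gives almost sure convergence. This proves (a).

For (b), take $2/3<p<p_*$ and put $H_m=m^{1/p_*-7/10}$. The definition of $p_*$ gives
$$
mH_m^{-p_*}=(m/H_m)^2\to\infty.
$$
Since $P(|X|>x)\sim cx^{-p_*}$, the variable $m^{-2/p_*}\sum x_i^2$ has a positive stable limit law. Thus $h_0/H_m$ and its reciprocal are $O_P(1)$. By Chebyshev's inequality and monotonicity,
$$
\frac{\#\{i:|x_i|>uH_m\}}{mH_m^{-p_*}}\to cu^{-p_*}
$$
in probability, locally uniformly in $u>0$. Hence $N=\#\{i:h_0<|x_i|\le2h_0\}$ tends to infinity, and $h_0\sqrt N/m$ is bounded away from zero, both in probability.

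By Erdős's inequality [2], a sum with independent symmetric signs, $N$ of whose coefficients are at least $c$ in absolute value, falls in a given interval of length $c$ with probability at most $C/\sqrt N$. Since $\psi\ge c$ on $[1,2]$,
$$
P\big(h_0|S|\le\varepsilon\ \big|\ |x_1|,\dots,|x_m|\big)\le\frac{C(1+\varepsilon m/h_0)}{\sqrt N}.
$$
So $h_0|S|$ is bounded away from zero in probability. Passing to a subsequence on which $h\to\infty$ almost surely, one obtains (b) from the lower bound in (16). ∎

### 2.4. Rate of convergence for power tails

In this subsection the algorithm is applied to a simple sample with a positive density $f\in C^\infty(\mathbb R)$ satisfying
$$
f(\pm y)\sim c_\pm y^{-1-\alpha_\pm}\quad(y\to\infty),\qquad 
|f^{(j)}(y)|\le C_jf(y)\langle y\rangle^{-j}\quad(j\ge1),\tag{17}
$$
where $c_\pm>0$ and $\alpha_\pm>10/7$. Student densities with more than $10/7$ degrees of freedom are examples. Put
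$$
\alpha=\min\alpha_\pm,\qquad\omega=\max\alpha_\pm,\qquad
\theta=\frac{2\omega}{\omega-1},\qquad\theta'=\frac{2(\omega+1)}{\omega-1},\qquad
\gamma=\min\Big(\frac15,\frac7{10}-\frac1\alpha\Big).
$$
If $\alpha>2$, then $m^\gamma h$ tends to a positive constant. If $\alpha<2$, then $(m^\gamma h)^2$ converges in law to a positive stable variable of index $\alpha/2$. For $\alpha=2$, one can use (13) for every $p<2$ together with $\liminf\hat\sigma>0$. In all cases,
$$
h=m^{-\gamma+o_P(1)}.\tag{18}
$$

Let $b_0=\exp\int f\log f$, and define
$$
f_h(y)=\int f(y-hu)K(u)\,du,\qquad a=f_h^{1/2},\qquad J(u)=I(u)-\mathbf 1_{\{u\ge0\}}.
$$
Note that $|J(u)|\le e^{-|u|}$. The difference $\hat F-F_m$ will be compared with
$$
\beta(x)=\int J\Big(\frac{(x-y)a(y)}\lambda\Big)f(y)\,dy,\qquad\lambda=h\sqrt b.\tag{19}
$$

Some consequences of (17) are needed first. Integrating $(\log f)'$ gives $f(y+z)\le\langle z\rangle^Cf(y)$. Taylor's formula then yields, for $h\le1$ and $j\ge0$,
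$$
|(f_h-f)^{(j)}(y)|\le C_jh^2f(y)\langle y\rangle^{-j-2}.\tag{20}
$$
Thus $f_h/f\to1$ uniformly as $h\to0$, and $|a^{(j)}(y)|\le C_ja(y)\langle y\rangle^{-j}$ for small $h$.

Fix a small $\eta\in(0,1/2)$ and let $N_x=\{y:|y-x|\le\eta\langle x\rangle\}$. On $N_x$ the value $f(y)$ is comparable to $f(x)$, while off $N_x$ one has $|x-y|\ge c\langle y\rangle$. For small $u>0$, the set $\{y:|x-y|f(y)^{1/2}\le u\}$ is therefore contained in the union $E_x(u)$ of the three intervals
$$
N_x\cap\{|y-x|\le Cuf(x)^{-1/2}\},\qquad\{\pm y\ge cu^{-2/(\alpha_\pm-1)}\}.
$$
Direct integration gives, uniformly in $x$,
$$
\int_{E_x(u)}f^{1/2}\le Cu,\qquad\mu(E_x(u))\le Cu.\tag{21}
$$

**Lemma 4.** *One has $b\to b_0$ in probability, and $\|\hat F-F_m-\beta\|=o_P(m^{-1/2})$.*

*Proof.* Let $\ell=\log m$. With probability tending to 1, all intervals $U$ satisfy
$$
|\mu_m(U)-\mu(U)|\le C\big((\mu(U)\ell/m)^{1/2}+\ell/m\big).\tag{22}
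$$
To see this, apply Bernstein's inequality to the $O(m^2)$ intervals with endpoints at the quantiles of orders $j/m$, and approximate $U$ from inside and outside. Work on this event, assuming also $m^{-1/2}\le h\le m^{-\gamma/2}$, as (18) permits. Since (22) holds for all intervals at once, the dependence of $h$ and $b$ on the data causes no difficulty.

*The pilot estimator.* One has
$$
\hat f(y)-f_h(y)=-\frac1h\int_0^\infty K'(u)\,(\mu_m-\mu)([y-hu,y+hu])\,du,
$$
and $\mu([y-hu,y+hu])\le2hu\langle u\rangle^Cf(y)$. With $\rho=\ell/(mh)$, formula (22) gives
$$
|\hat f-f_h|\le C\big((\rho f)^{1/2}+\rho\big).
$$
Let $D$ be the largest interval containing zero on which $f\ge\ell\rho$. Then $D\subset[-m,m]$ for large $m$, and
$$
|\hat f/f_h-1|\le C(\rho/f)^{1/2}\le C\ell^{-1/2}\quad\text{on }D.\tag{23}
$$
Furthermore, $\mu(D^c)\le C(\ell\rho)^{\alpha/(1+\alpha)}$. The exponent $(1-\gamma)\alpha/(1+\alpha)$ takes its least value $8/15$ at $\alpha=2$. By (18) and (22),
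$$
\mu(D^c)+\mu_m(D^c)\le m^{-8/15+o_P(1)}=o_P(m^{-1/2}).\tag{24}
$$

Since $|\log\hat f(x_i)|\le C\ell$, the observations outside $D$ contribute $o_P(1)$ to $\log b$. On $D$, the difference $\log\hat f-\log f$ tends to zero uniformly. The endpoints of $D$ tend to $\pm\infty$ and $E|\log f(X)|<\infty$, so the law of large numbers gives $b\to b_0$. In particular, $\lambda$ may be assumed comparable to $h$.

*Reduction to three intervals.* By (1) and (3),
$$
\hat F(x)-F_m(x)=\int\hat g\,d\mu_m,\qquad\beta(x)=\int g\,d\mu,
$$
where $\hat g(y)=J((x-y)\hat f(y)^{1/2}/\lambda)$ and $g(y)=J((x-y)a(y)/\lambda)$. Let $D_x=D\cap E_x(2\lambda\ell)$. On $D\setminus D_x$, both $|\hat g|$ and $|g|$ are at most $1/m$. In view of (24), it remains to bound
$$
\Delta_1=\int_{D_x}|\hat g-g|\,d\mu_m,\qquad\Delta_2=\Big|\int_{D_x}g\,d(\mu_m-\mu)\Big|.
$$

*The term $\Delta_1$.* Since $|u|K(u)$ is bounded, $|J(e^vu)-J(u)|\le C|v|$. So (23) gives $|\hat g-g|\le C(\rho/f)^{1/2}$ on $D$. Cutting at the points $\pm2^k$, $k\ge0$, divides $D_x$ into $O(\ell)$ intervals $U$. On each of them $f$ varies by a bounded factor, and $\mu_m(U)\le C(\mu(U)+\ell/m)$. Using $\rho/f\le1$ on $D$ and (21), one obtains
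$$
\Delta_1\le C\rho^{1/2}\int_{D_x}f^{1/2}+\frac{C\ell^2}m\le C\ell^2\Big(\sqrt{\frac hm}+\frac1m\Big).
$$

*The term $\Delta_2$.* The function $g$ has a jump of size 1 at $x$, and elsewhere
$$
|g'(y)|\le C\min(\lambda^{-1},|x-y|^{-1})+C\langle y\rangle^{-1}.
$$
Its variation on $D$ is therefore $O(\ell)$. Integration by parts on each component of $D_x$, together with (21) and (22), gives the same bound as for $\Delta_1$.

These bounds do not depend on $x$, and they are $o(m^{-1/2})$. ∎

To describe $\beta$, put $k_j=\int u^jK(u)\,du$ and
$$
B=\frac{b_0^2k_4}{24}\Big(\frac1f\Big)'''-\frac{b_0k_2^2}4\Big(\frac{f''}f\Big)'.\tag{25}
$$
Let $T=T_+-T_-$, where $T_\pm=0$ if $\alpha_\pm<\omega$, and otherwise
$$
T_\pm=\frac{b_0^{\theta/2}}{\omega\,c_\pm^{1/(\omega-1)}}\int_0^\infty u^\theta K(u)\,du.\tag{26}
$$
The local expansion in the next proof follows the method of Hall [5] and McKay [11]. The separate treatment of remote observations goes back to [13] and [7].

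**Lemma 5.** *Regard $h$ and $b$ in (19) as parameters, with $h\to0$ and $b\to b_0$. Then $\|\beta\|=O(h^4+h^\theta)$ and, uniformly on bounded sets,*
$$
\beta(x)=B(x)h^4+Th^\theta+o(h^4+h^\theta).\tag{27}
$$
*If $f$ is even, then for a constant $T'>0$, uniformly on bounded sets,*
$$
\beta(x)=B(x)h^4+T'xh^{\theta'}+o(h^4+h^{\theta'}).\tag{28}
$$

*Proof.* Let $\beta_1$ and $\beta_2$ be the parts of the integral (19) over $N_x$ and over its complement.

*The part over $N_x$.* Substitute
$$
y=x+\langle x\rangle z,\qquad v=\frac{z\,a(y)}{a(x)},\qquad\varepsilon=\frac\lambda{\langle x\rangle a(x)}.
$$
As functions of $z\in[-1/2,1/2]$, the ratios $a(y)/a(x)$ and $f(y)/f(x)$ have derivatives of each order bounded uniformly in $x$ and small $h$. Thus $\eta$ can be fixed so that $1/2\le dv/dz\le2$ for $|z|\le\eta$. Then
$$
\beta_1(x)=\langle x\rangle f(x)\int_{v(-\eta)}^{v(\eta)}J(-v/\varepsilon)H(v)\,dv,\qquad H=\frac{f(y)}{f(x)}\frac{dz}{dv},
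$$
and the derivatives of $H$ are uniformly bounded as well.

The integral $\int_{\mathbb R}J(-v/\varepsilon)v^j\,dv$ vanishes for even $j$ and equals $\varepsilon^{j+1}k_{j+1}/(j+1)$ for odd $j$. Lagrange's inversion formula gives
$$
\langle x\rangle f(x)\,\varepsilon^{j+1}H^{(j)}(0)=\lambda^{j+1}\big(f/a^{j+1}\big)^{(j)}(x).
$$
Suppose $\varepsilon\le1$. Expand $H$ to third order, and extend the integrals of the polynomial terms to $\mathbb R$, which costs $O(e^{-c/\varepsilon})$. The result is
$$
\beta_1(x)=\frac{k_2\lambda^2}2\Big(\frac f{f_h}\Big)'(x)+\frac{k_4\lambda^4}{24}\Big(\frac f{f_h^2}\Big)'''(x)+O\big(\langle x\rangle f(x)\varepsilon^5\big).\tag{29}
$$
On bounded sets, $f_h=f+\frac12k_2h^2f''+O(h^4)$, and likewise for the derivatives. So $\beta_1=Bh^4+o(h^4)$ there.

For a global bound, note that the first term in (29) is $O(h^4)$ by (20), and the others are $O(\langle x\rangle f(x)\varepsilon^4)$. If $\varepsilon>1$, simply use $|\beta_1(x)|\le\mu(N_x)\le C\langle x\rangle f(x)$. With $\zeta=\min(4,\theta)$, both cases give, for $\pm x\ge0$,
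$$
|\beta_1(x)|\le Ch^4+C\langle x\rangle f(x)\varepsilon^\zeta
\le Ch^4+Ch^\zeta\langle x\rangle^{-\alpha_\pm+\zeta(\alpha_\pm-1)/2}\le Ch^\zeta.
$$
The last step uses $\zeta\le\theta\le2\alpha_\pm/(\alpha_\pm-1)$.

*The part off $N_x$.* For $\pm y\ge0$ the integrand is bounded in absolute value by
$$
f(y)\exp\big(-c\langle y\rangle^{(1-\alpha_\pm)/2}/\lambda\big).
$$
Any fixed bounded range of $y$ therefore contributes $O(e^{-c/\lambda})$. For $y\ge1$, substitute $y=Rt$ with $R=\lambda^{-2/(\alpha_+-1)}$. After division by $R^{-\alpha_+}$, the integrand in $t$ is dominated, uniformly in $x$, by the integrable function
$$
Ct^{-1-\alpha_+}\exp\big(-ct^{(1-\alpha_+)/2}\big).
$$
For bounded $x$, the normalized integral converges uniformly to
$$
\int_0^\infty I\big(-c_+^{1/2}t^{(1-\alpha_+)/2}\big)\,c_+t^{-1-\alpha_+}\,dt
=\frac{c_+^{-1/(\alpha_+-1)}}{\alpha_+}\int_0^\infty u^{2\alpha_+/(\alpha_+-1)}K(u)\,du.
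$$
The left half-line gives the analogous term with the opposite sign. Since $R^{-\alpha_+}=\lambda^{2\alpha_+/(\alpha_+-1)}$, it follows that $\|\beta_2\|=O(h^\theta)$, and that $\beta_2=Th^\theta+o(h^\theta)$ on bounded sets. This proves the global bound and (27).

If $f$ is even, so is $a$. For bounded $x$ and a large fixed $y_0$, pairing $y$ with $-y$ gives
$$
\beta_2(x)=\int_{-x}^x\int_{y_0}^\infty K\Big(\frac{(y+z)a(y)}\lambda\Big)\frac{a(y)}\lambda f(y)\,dy\,dz+O(e^{-c/\lambda}).
$$
By the same substitution and dominated convergence, the inner integral is asymptotic, uniformly in $z$, to
$$
R^{-\omega-1}\int_0^\infty K\big(c_+^{1/2}t^{(1-\omega)/2}\big)\,c_+^{3/2}t^{-3(1+\omega)/2}\,dt.
$$
This integral is finite and positive, and $R^{-\omega-1}=\lambda^{\theta'}$. Formula (28) follows. ∎

**Theorem 4.** *Let the algorithm be applied to a simple sample whose density satisfies (17) with $\alpha_\pm>10/7$. Then*
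$$
c(h^4+h^\theta)-o_P(m^{-1/2})\le\|\hat F-F_m\|\le C(h^4+h^\theta)+o_P(m^{-1/2}),\tag{30}
$$
*and for every $r\in(0,1)$,*
$$
f(q)(\hat q-q)=r-F_m(q)-B(q)h^4-Th^\theta+o_P(m^{-1/2}+h^4+h^\theta).\tag{31}
$$
*If $f$ is even, (31) also holds with $T$ replaced by $T'q$ and $\theta$ replaced by $\theta'$. The function $B$ is not identically zero.*

*Proof.* The ratio $f''/f$ is bounded. If $B$ vanished identically, $(1/f)''$ would be bounded too. This would give $1/f(y)=O(y^2)$, contrary to (17).

The upper bound in (30) follows from Lemmas 4 and 5. If $\theta>4$, so does the lower bound, by evaluation at a point where $B\ne0$.

If $\theta\le4$, apply Lemma 1 with $\tau=h$, $A=1/\gamma$ and $L=Mh^{-2/(\omega-1)}$. Its assumptions hold with probability tending to 1, by (5) and (18), and $G$ converges to a constant. Estimating the lighter tail by (22), one obtains
$$
\|\hat F-F_m\|\ge(cM^{-1}-CM^{-\omega})h^\theta-Cm^{-1}\log m.
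$$
A large fixed $M$ gives the lower bound.

By (30), $\hat q\to q$ in probability. Lemma 4 and the asymptotic equicontinuity of the empirical process now yield
$$
r=\hat F(\hat q)=F_m(q)+(f(q)+o_P(1))(\hat q-q)+\beta(\hat q)+o_P(m^{-1/2}).
$$
Substituting (27) or (28) completes the proof. ∎

## 3. Consequences for the numerical algorithm

When the two tails have the same index, the preceding results reduce to explicit thresholds.

**Corollary.** *Under the assumptions of Theorem 4, let $\alpha_+=\alpha_-=\alpha>10/7$.*

(a) *One has $\|\hat F-F\|=O_P(m^{-1/2})$ if and only if $40/23\le\alpha\le5$. For $\alpha>5$, this norm has exact order $m^{-2\alpha/(5(\alpha-1))}$ in probability, and no symmetric density $K$ and parameters satisfying (9) give a smaller order.*

(b) *If $40/23<\alpha<5$, or if $f$ is even and $40/23<\alpha<9$, then for every $r$*
$$
\sqrt m\,(\hat q-q)\to N\big(0,\ r(1-r)/f(q)^2\big)\quad\text{in law}.
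$$

(c) *If $\alpha<40/23$ and $B(q)\ne0$, then $m^{14/5-4/\alpha}(\hat q-q)$ converges in law to a nonzero multiple of the square of a positive stable variable of index $\alpha/2$.*

(d) *If $\alpha>5$ and $c_+\ne c_-$, then for every $r$ the variable $m^{\theta/5}(\hat q-q)$ converges in probability to a nonzero constant. If $f$ is even, $\alpha>9$ and $r\ne1/2$, the same holds for $m^{\theta'/5}(\hat q-q)$. In both cases the exponent is less than $1/2$.*

*Proof.* For $\alpha<2$ one has $\theta>4$, and $h^4$ has exact order $m^{-(14/5-4/\alpha)}$ in probability. The exponent is at least $1/2$ precisely when $\alpha\ge40/23$. For $\alpha\ge2$ one has $h^4=o_P(m^{-1/2})$, and $\theta=4$ at $\alpha=2$. For $\alpha>2$, the product $m^{1/5}h$ tends to a positive constant. Moreover, $\theta/5\ge1/2$ precisely when $\alpha\le5$, and $\theta'/5\ge1/2$ precisely when $\alpha\le9$. The claims now follow from Theorem 4, the limit law of $h$, the central limit theorem for $F_m(q)$, and Theorem 1(b). ∎

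The failures at the two ends have different causes. For very heavy tails the cause is $\hat\sigma$ in (4). By Lemma 2, replacing it with any positive scale estimate that remains almost surely bounded restores strong consistency for every empirically ergodic sequence with a unique quantile. For light tails the cause is the order $m^{-1/5}$ itself, and by Theorem 1 no modification satisfying (9) removes it.

Two restrictions should be kept in mind. Theorem 1 concerns the largest error over all orders $r$, whereas the rates at a single order have been established only for rule (3) and densities of type (17). Also, for symmetric distributions with a finite moment of order exactly $p_*$, Theorem 3 gives convergence in probability and leaves almost sure convergence undecided.
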